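# Multivariate Tail Exponent Estimation: Minimax Rates for the Density Quantile Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parzen's tail exponent classifies a univariate law as short, medium or long tailed. For a density $f$ on $\mathbb R^d$, the same role is played by the index of regular variation of the quantile function of $f(X)$. This paper determines how accurately that exponent can be estimated from $n$ independent observations when no shape is prescribed for the level sets of $f$. We assume a second-order condition with parameter $\rho$ and a multivariate Csörgő–Révész condition. The latter involves $s$ derivatives and a parameter $D\ge1$ that limits how finely the tail is fragmented. For $d\geq2$, known class parameters and a sufficiently large class constant, the minimax rate is $n^{-1/\Gamma}$, where
$$\Gamma=\sup_{j=1,2,\dots}\Big\{\frac1j\Big(2+\frac1\rho\Big)+\Big(1-\frac1j\Big)\Big(\frac D\rho+\frac d{js}\Big)\Big\}.$$
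The order is exact when the supremum is attained, and exact up to a factor $n^{o(1)}$ otherwise. Every $j$ is the maximizer for some parameter values, so the rate has infinitely many phase transitions. The upper bound covers short, medium and long tails. The lower bound holds near every long-tailed exponent.

**Keywords.** Density quantile, Extreme-value theory, Integral functional, Minimax rate, Tail exponent.

## 1 Introduction

The weight of the tail is one of the first things to settle when choosing a probability model, and on the line the problem is well understood. The estimator of Hill (1975) is the standard tool. Hall and Welsh (1984) showed that the best rate under a second-order condition is $n^{-\rho/(2\rho+1)}$, and Carpentier and Kim (2015) and Boucheron and Thomas (2015) treated adaptation to $\rho$. In several dimensions one usually assumes multivariate regular variation, which reduces estimation of the index to a univariate problem for the norms of the data. Cai, Einmahl and de Haan (2011) estimate extreme level sets of a density in this way. Their assumption forces the remote level sets to be nearly dilates of a single set.

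A different starting point is the density-quantile function $fQ$ of Parzen (1979), whose tail exponent places short, medium and long tails on one scale. Holan and McElroy (2007, 2010) estimate this exponent by regressing an estimate of $\log fQ(u)$ on $\log u$ and a fixed number of cosines. Their aim is a method that needs little prior knowledge of the distribution. AL-Najafi and Viharos (2020) give a weighted version. These estimators are built from order statistics and so are confined to the line.

The density quantile itself needs no ordering of the sample space, because one can order observations by the value of $f$. This idea underlies highest density regions (Hyndman, 1996) and is closely related to the generalized quantiles of Einmahl and Mason (1992). Extreme-value models for density values are used to detect anomalies by Clifton et al. (2011) and Kandanaarachchi and Hyndman (2022). The difficulty is that the values $f(X_i)$ are unobserved, and the relevant ones occur where data are scarcest. We are not aware of earlier minimax theory for their tail exponent.

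The closest theory concerns integral functionals of a density with $s$ derivatives. There the rate has one phase transition, at $d=4s$; see Bickel and Ritov (1988) and Birgé and Massart (1995). We borrow from that literature the expansion about a pilot estimate, and the truncated multiscale estimation of $\int f^k$ developed by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Our lower bound combines the tail perturbation of Hall and Welsh with moment matching, as in Lepski et al. (1999) and Goldenshluger and Lepski (2022).

Under the two conditions of Section Two, this paper obtains the minimax exponent for all $d\ge2$. A tail may consist of many pieces, each holding few observations. As a result, clusters of $j$ nearby observations can determine the rate for any $j$, whereas only $j=1$ and $j=2$ do so in the classical theory of smooth functionals.

Section Two defines the exponent and the model. Section Three constructs the estimators, Section Four states the results, and Section Five contains a discussion. Proofs are collected in the appendix.

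## 2 Tail Exponents and Indices

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with continuous density $f$ on $\mathbb R^d$. Put
$$H(t)=\mathbb P\{f(X)\le t\},\qquad g(u)=\inf\{t:H(t)\ge u\}.$$
We call $g$ the density quantile. For a symmetric, strictly unimodal law on the line, $g(u)=fQ(u/2)$. We say that $f$ has tail exponent $\alpha>0$ if
$$g(u)=u^\alpha L(u),\tag{1}$$
with $L$ slowly varying at zero. Equivalently, $H$ is regularly varying at zero with index $\theta=1/\alpha$.

The least volume of a set of probability $1-u$ is $\int_u^1dv/g(v)$. As $u\to0$, this volume stays bounded for short tails ($\alpha<1$) and varies slowly for medium tails ($\alpha=1$). For long tails ($\alpha>1$) it varies regularly with index $1-\alpha$. The exponent is unchanged by invertible affine maps and by volume-preserving changes of coordinates.

Fix $\rho>0$, $D\ge1$, $M\ge1$ and an integer $s\ge1$. Write $|\nabla^kf|$ for the largest absolute partial derivative of order $k$. Let $\mathcal F=\mathcal F(\rho,D,s,M)$ be the class of continuous densities satisfying the following conditions.

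**$C_1$ (SECOND ORDER).** For some $c,\theta\in[1/M,M]$,
$$|H(t)-ct^\theta|\le Mt^{\theta(1+\rho)},\qquad 0<t\le1.$$

**$C_2$ (CONTROLLED TAIL).** On $\{0<f<1\}$ the density is $s$ times continuously differentiable, and
$$|\nabla^kf|\le Mf\,\{f/H(f)^D\}^{k/d},\qquad 1\le k\le s.$$

Condition $C_1$ gives $L(u)=L(0+)\{1+O(u^\rho)\}$. For a symmetric, strictly unimodal law with $d=s=D=1$, condition $C_2$ bounds $F(1-F)|f'|/f^2$ in the tails. This is the condition of Csörgő and Révész (1978), called $Q_2$ by Holan and McElroy. In general, $C_2$ says that near the level $g(u)$ the density is smooth on the scale of a cube of probability $u^D$. The shell around that level, whose probability is of order $u$, contains about $u^{1-D}$ such cubes.

**Example 1** The $d$-variate Student law with $\nu$ degrees of freedom has $\alpha=1+d/\nu$, $\rho=2/\nu$ and $D=1$. For $d=1$ this is the relation between the Parzen and classical indices derived by Holan and McElroy. The bivariate normal law has $\alpha=1$ and satisfies $C_2$ for every $D>1$. The density proportional to $(1-|x|^2)_+^b$, $b>0$, has $\alpha=b/(b+1)$ and $D=(b+d)/(b+1)$.

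**Example 2** Suppose $C_1$ holds with $\alpha\ge1$. If the first $s$ derivatives of $\log f$ are bounded, then $C_2$ holds with $D=\alpha$ and a suitable $M$. If $f$ merely has a bounded continuous gradient, then $C_2$ holds with $s=1$ and $D=(d+1)\alpha$. Thus large values of $D$ arise under ordinary smoothness assumptions.

## 3 Tail Exponent Estimators

Fix a nonzero smooth function $\Phi\ge0$ supported in $[1,2]$, and let $\Psi(y)=\Phi(y)/y$. Define
$$T(t)=t\int\Phi\{f(x)/t\}\,dx=-\int\Psi'(y)H(ty)\,dy.\tag{2}$$
Under (1), $T(t)/H(t)\to\theta\int\Psi(y)y^{\theta-1}dy>0$ as $t\to0$. Hence $\log_2\{T(2t)/T(t)\}\to\theta$. Under $C_1$, uniformly for small $t$,
$$T(t)\asymp t^\theta,\qquad \log_2\{T(2t)/T(t)\}=\theta+O(t^{\theta\rho}).\tag{3}$$
It therefore suffices to estimate $T$ with small relative error. An estimator below may be given any value when its formula is undefined.

### 3.1 Histogram estimator

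Let $\widehat f$ be the histogram on a grid of cubes of side $b$. Set
$$\widetilde T(t)=t\int\Phi(\widehat f/t),\qquad \widetilde\theta=\log_2\{\widetilde T(2t)/\widetilde T(t)\}.$$

### 3.2 Multiscale estimator

Fix an integer $J$ and form $J+2$ disjoint subsamples of size $n_1=\lfloor n/(J+2)\rfloor$. One is reserved for tuning, one is used for $\widehat f$, and the others are numbered $1,\dots,J$. Define functions $W_k$ by the polynomial identity in $z$
$$\sum_{k=0}^J\frac{\Phi^{(k)}(\widehat f/t)}{k!}(z-\widehat f/t)^k=\sum_{k=0}^JW_kz^k.$$
The $W_k$ are uniformly bounded and vanish outside $\{t\le\widehat f\le2t\}$.

Take nested grids of cubes of sides $\ell2^{-l}$, $l\ge0$. Let $P_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each cube of the $l$th grid. Put $P_{-1}=0$, and let $\Pi_l(x,y)$ be the kernel of the projection $\Pi_l=P_l-P_{l-1}$. Let $\widehat f_{i,l}(x)$ be the average of $\Pi_l(x,X)$ over subsample $i$.

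For a vector $\mathbf l$ of nonnegative integers and a nonempty set $I$ of its coordinates, write
$$S_I=\sum_{i\in I}l_i,\qquad \Delta_I=\max_{i\in I}l_i-S_I/|I|.$$
Given a depth $m$, let $\mathcal L_k$ consist of the $k$-vectors with $S_I\le m+\Delta_I$ for every $I$. This set is finite. Decreasing a coordinate keeps a vector in the set, because $S_I-\Delta_I$ is nondecreasing in each coordinate. Define
$$\widehat T(t)=t\int W_0+\sum_{k=1}^Jt^{1-k}\sum_{\mathbf l\in\mathcal L_k}\int W_k\prod_{i=1}^k\widehat f_{i,l_i}.\tag{4}$$
The term $\Delta_I$ serves to remove logarithmic factors from the risk. Finally, let $\widehat\theta$ be $\log_2\{\widehat T(2t)/\widehat T(t)\}$ truncated to $[1/M,M]$, and put $\widehat\alpha=1/\widehat\theta$.

### 3.3 Tuning parameters

For integers $j\geq1$ define
$$\Gamma_j=\frac1j\Big(2+\frac1\rho\Big)+\Big(1-\frac1j\Big)\Big(\frac D\rho+\frac d{js}\Big),\qquad\Gamma=\sup_{j\ge1}\Gamma_j.\tag{5}$$
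Choose $\Gamma'\ge\Gamma$ with $\Gamma'>D/\rho$, and put
$$\varepsilon=n^{-1/\Gamma'},\qquad u=\varepsilon^{1/\rho},\qquad N=nu^D.$$
Since $N$ is a positive power of $n$, we can fix $J\geq1$ so that $N^{-(J+1)/(8d)}\le\varepsilon$. Compute $\widetilde\theta$ from the tuning subsample, at level $n^{-1/(4DM)}$ and with side $n^{-1/(2d)}$, and truncate it to $[1/M,M]$. Then use
$$t=u^{1/\widetilde\theta},\qquad \ell=c_0(u^D/t)^{1/d},\qquad b=\ell N^{-1/(2d)},\qquad m=\lceil s^{-1}\log_2(1/\varepsilon)\rceil,$$
where $c_0>0$ is a sufficiently small constant depending only on the class.

## 4 Asymptotic Results

Consistency needs no restriction on the slowly varying function and very little smoothness.

**Theorem 1** *(Consistency) Let $f$ be continuous and satisfy (1). Suppose that on $\{0<f<1\}$ it is continuously differentiable, with $|\nabla f|\le Mf^{-M}$ for some $M>0$. Take $b=n^{-1/(2d)}$, and $t\to0$ with $t=n^{-o(1)}$. Then the estimator of Section 3.1 satisfies $1/\widetilde\theta\to\alpha$ almost surely.*

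The next two theorems are the main results.

**Theorem 2** *(Upper Bound) Let $d\ge1$, $\Gamma'\ge\Gamma$ and $\Gamma'>D/\rho$. The estimator of Sections 3.2 and 3.3 satisfies*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F}\mathbb P_f\{|\widehat\alpha-\alpha|>Cn^{-1/\Gamma'}\}=0.$$

**Theorem 3** *(Lower Bound) Let $d\ge2$ and $\alpha_*>1$. Let $M$ be sufficiently large, depending only on $\alpha_*,\rho,D,s,d$. For every $j\ge1$ there is $c_j>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{f\in\mathcal F}\mathbb P_f\{|\check\alpha-\alpha|\ge c_jn^{-1/\Gamma_j}\}\ge\frac14,$$
*where the infimum is over all estimators. The supremum may be restricted to densities whose exponent lies in any fixed neighborhood of $\alpha_*$.*

To identify the largest $\Gamma_j$, put
$$\omega=1+\frac sd\Big(2-\frac{D-1}\rho\Big),\qquad\text{so that}\qquad\Gamma_j=\frac D\rho+\frac ds\Big(\frac\omega j-\frac1{j^2}\Big).$$
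Then $\Gamma_j\ge\Gamma_{j+1}$ exactly when $\omega\ge1/j+1/(j+1)$. If $\omega>0$, the supremum is attained and exceeds $D/\rho$, so Theorem 2 applies with $\Gamma'=\Gamma$. If $\omega\le0$, then $\Gamma_j$ increases to $D/\rho$. This proves the following.

**Corollary 1** *For $d\ge2$ and $M$ sufficiently large, the minimax rate in probability over $\mathcal F$ is given by the table below.*

| Range of $\omega$ | Minimax rate |
|---|---|
| $\omega\ge\frac32$ | $n^{-\rho/(2\rho+1)}$ |
| $\frac1j+\frac1{j+1}\le\omega\le\frac1{j-1}+\frac1j$, $\ j=2,3,\dots$ | $n^{-1/\Gamma_j}$ |
| $\omega\le0$ | $n^{-\rho/D+o(1)}$ |

The first row is the Hall–Welsh rate for a sample drawn directly from $H$. Thus not observing the values $f(X_i)$ costs nothing in rate if and only if
$$\frac d{2s}+\frac{D-1}\rho\le2.\tag{6}$$
For $D=1$ this is the condition $d\le4s$. All rows of the table occur already in the plane. For instance, with $d=2$ and $s=\rho=1$, the formula for the rate changes at $D=2,\ 10/3,\ 23/6,\dots$, and these points accumulate at $D=5$.

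Theorems 1 and 2 rest on a finite sample bound that does not involve regular variation. It uses the following local condition:
$$f\text{ is }C^s\text{ on }\{t/4<f<8t\},\ \text{ and there }\ |\nabla^kf|\le t(8d\ell)^{-k}\ \text{ for }1\le k\le s.\tag{7}$$

**Proposition 1** *Let $f$ be a continuous density satisfying (7). Let $u\ge H(4t)$ be positive, and put $\eta=b/\ell+(ntb^d)^{-1/4}$. There are $c,C>0$, depending only on $d,s,J,\Phi$, such that the following holds if $\eta\le c$. With probability at least $1-Cn\exp\{-c(ntb^d)^{1/2}\}$, the root mean square error of $\widehat T(t)$, conditional on $\widehat f$, is at most*
$$Cu\left[\eta^{J+1}+2^{-sm}+\max_{1\le j\le J}\Big\{\frac{2^{dm(1-1/j)}}{nu\,(nt\ell^d)^{j-1}}\Big\}^{1/2}\right].$$
*On the same event, $|\widetilde T(t)-T(t)|\le Cu\eta$.*

## 5 Discussion

The density quantile extends Parzen's classification to any dimension without prescribing the geometry of the tail. Within $\mathcal F$, condition (6) says when this generality is free, and (5) gives its cost otherwise. The index $j$ has a concrete meaning. In the proof of Theorem 3, the two hypotheses are loaded with perturbations that agree in all moments below order $j$. Apart from a negligible correction, they differ only through cells that contain at least $j$ observations.

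Several questions remain. The estimator uses $\rho$, $D$, $s$ and $M$, and we do not study adaptation to them. When $\omega\le0$, only the exponent of the rate is determined. The lower bound is proved at long tails, so it does not exclude faster rates on subclasses containing only short or medium tails. Finally, (4) is designed for its rate, and its finite sample performance has not been examined.

## Appendix

**Proof of Proposition 1.** Let $\Omega=\{t/2\le f\le4t\}$, whose volume is at most $2u/t$. Suppose a cube of side $\ell'\le\ell$ contains a point $x\in\Omega$. Integrating (7) along segments shows that $|f-f(x)|\le t\ell'/(8\ell)$ on the cube. On a cube that misses $\Omega$, continuity gives either $f<t/2$ throughout or $f>4t$ throughout.

*The histogram.* Put $N_b=ntb^d$. At most $Cn$ histogram cubes meet $\Omega$ or have $f>4t$. On each, Bernstein's inequality bounds the relative error of the count by $N_b^{-1/4}$, except with probability $2\exp(-cN_b^{1/2})$.

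Next consider a cube of probability $p$ on which $f<t/2$. It has $\widehat f\ge t$ with probability at most
$$n_1p\,\mathbb P\{\mathrm{Bin}(n_1-1,p)\ge n_1tb^d-1\}\le n_1p\,e^{-cN_b}.$$
These bounds sum to at most $ne^{-cN_b}$.

Hence, with the stated probability, $\{t\le\widehat f\le2t\}\subset\Omega$ and $|\widehat f-f|\le Ct\eta$ on $\Omega$. We condition on such a histogram. Taylor's theorem gives
$$\Big|T(t)-\sum_{k=0}^Jt^{1-k}\int W_kf^k\Big|\le Cu\eta^{J+1}.$$
The expansion of order zero proves the assertion about $\widetilde T$.

*Bias.* Let $\Omega^*$ be the union of the grid cubes of side $\ell$ that meet $\Omega$. The $P_l$ reproduce polynomials of degree less than $s$ and are uniformly bounded in the supremum norm on each cube. Thus on $\Omega^*$,
$$f\le5t,\qquad f=\sum_l\Pi_lf,\qquad|\Pi_lf|\le Ct2^{-sl}.$$
If $|I|=j$, the number of vectors $(l_i)_{i\in I}$ with a given sum and with $q\le\Delta_I<q+1$ is at most $C(1+q)^j$. Every omitted $\mathbf l$ has $S_I>m+\Delta_I$ for some $I$, and the sums over coordinates outside $I$ converge geometrically. So the bias of the $k$th term of (4), as an estimate of $t^{1-k}\int W_kf^k$, is at most
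$$Cu\sum_{q\ge0}(1+q)^k\sum_{S>m+q}2^{-sS}\le Cu2^{-sm}.$$

*Variance.* Write $\widehat f_{i,l}=\Pi_lf+e_{i,l}$ and expand the products in (4). Each random term has the form
$$Z=t^{1-j}\int w\prod_{i\in I}e_{i,l_i},\qquad |I|=j\geq1,$$
where $w$ is supported in $\Omega$ and $\|w\|_\infty\le C\prod_{i\notin I}2^{-sl_i}$. Let
$$h(y)=\int w(x)\prod_{i\in I}\Pi_{l_i}(x,y_i)\,dx.$$
This function vanishes unless every $y_i$ is in $\Omega^*$. The subsamples are independent, and centering in each variable is an orthogonal projection. Therefore
$$\mathbb EZ^2\le Ct^{2-j}n^{-j}\int h^2=Ct^{2-j}n^{-j}\iint w(x)w(x')\prod_{i\in I}\Pi_{l_i}(x,x')\,dx\,dx'.$$
The kernel $\Pi_l$ is bounded by $C\ell^{-d}2^{dl}$ and vanishes for $|x-x'|>C\ell2^{-l}$. It follows that
$$\mathbb EZ^2\le C\|w\|_\infty^2u^2\,\frac{2^{d\{(1-1/j)S_I-\Delta_I\}}}{nu\,(nt\ell^d)^{j-1}}.$$

For $j\ge2$, apply Minkowski's inequality to the sum over the admissible $(l_i)_{i\in I}$, and use
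$$\sum_{q\ge0}(1+q)^j2^{-dq/2}\sum_{S\le m+q+1}2^{d(1-1/j)S/2}\le C2^{dm(1-1/j)/2}.$$
For $j=1$, fix the other coordinates. The admissible values of $l_i$ then form an initial segment, so the projections add to a single $P_l$. For that sum $h=P_lw$ and $\int h^2\le\int w^2$, so its second moment is at most $C\|w\|_\infty^2u/n$. In both cases the sum over coordinates outside $I$ converges geometrically. This proves the bound. $\square$

**Proof of Theorem 1.** Condition (7) holds at levels $t$ and $2t$ with $s=1$ and $\ell=ct^{M+1}=n^{-o(1)}$. Thus $\eta\to0$ and $ntb^d=n^{1/2-o(1)}$. Regular variation gives $H(4t)=O(T(t))$. The last assertion of Proposition 1, whose proof applies equally to a histogram of the whole sample, and the Borel–Cantelli lemma show that $\widetilde T/T\to1$ almost surely at both levels. The result follows from the limit stated after (2). $\square$

**Proof of Theorem 2.** At the tuning level $t'=n^{-1/(4DM)}$, and at $2t'$, conditions $C_1$ and $C_2$ give (7) with $\ell=c(t')^{DM/d}=cn^{-1/(4d)}$. Proposition 1 and (3) then give $|\widetilde\theta-\theta|\le n^{-c}$ with probability tending to one, uniformly over $\mathcal F$. Condition on a tuning subsample for which this holds.

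Now $t^\theta=u\{1+o(1)\}$, so $H\asymp u$ on $[t/4,16t]$. For small $c_0$, condition (7) therefore holds at levels $t$ and $2t$. Moreover $nt\ell^d\asymp N$, $ntb^d\asymp N^{1/2}$ and $\eta\le CN^{-1/(8d)}$. The first two terms in the bracket of Proposition 1 are thus $O(\varepsilon)$. By (5),
$$\frac{2^{dm(1-1/j)}}{nuN^{j-1}}\asymp\varepsilon^2\,(n\varepsilon^{\Gamma_j})^{-j}\le\varepsilon^2.$$
So $\widehat T(t)$ and $\widehat T(2t)$ have relative error $O_P(\varepsilon)$, uniformly over $\mathcal F$. The remainder in (3) is $O(u^\rho)=O(\varepsilon)$, and inversion is Lipschitz on $[1/M,M]$. $\square$

**Proof of Theorem 3.** It suffices to treat $j=1$ and those $j\geq2$ with $\Gamma_j\ge\Gamma_1$. We construct two priors on $\mathcal F$, indexed by $z\in\{0,1\}$. Under prior $z$, every density has exactly the same volume function $V_z(t)=|\{f>t\}|$, and hence the same exponent. Put
$$\theta=1/\alpha_*,\qquad p=1-\theta,\qquad u^\rho=n^{-1/\Gamma_j},\qquad\delta=\kappa u^\rho,\qquad t_0=u^{1/\theta},\qquad t_{\min}=n^{-2/\theta},$$
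where $\kappa\in(0,1]$ will be small. Note that $u\geq 1/n$. Throughout, $n$ is large and constants do not depend on $\kappa$.

*Step 1: the volume functions.* Use polar coordinates $(v,y)$, where $v$ is the volume of the ball of radius $|x|$ and $y=x/|x|$. Then $dx=dv\,dy$, with $dy$ the uniform probability on the sphere. Fix a small $t_*>0$ and a smooth radial density $f_*$ that equals $v^{-1/p}$ for $v\ge t_*^{-p}$ and exceeds $t_*$ elsewhere. Its volume function is $V_0(t)=t^{-p}$ for $t\le t_*$. Only the remote tail of $f_*$ will be changed.

Let $\chi$ be a smooth cutoff equal to $1$ on $(0,1/2]$ and $0$ on $[1,\infty)$. With $[p]=\prod_{k=1}^j(k-p)$, set
$$G(t)=\chi(t/t_0)\Big\{\frac{t_0^\delta t^{j-p-\delta}}{[p+\delta]}-\frac{t^{j-p}}{[p]}\Big\},\qquad V_1=V_0+G^{(j)}.$$
Then $V_1=V_0$ above $t_0$, and $V_1=t_0^\delta t^{-p-\delta}$ below $t_0/2$. Also $\int(V_1-V_0)\,dt=0$, so any nonnegative function with volume function $V_1$ integrates to one. Since $\delta\log n\to0$,
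$$|G^{(k)}(t)|\le C_k\delta\{1+\log(t_0/t)\}\,t^{j-p-k},\qquad t_{\min}/2\le t\le t_0.\tag{A.1}$$

The corresponding laws of $f(X)$ are $H_z(t)=-\int_0^t\tau V_z'(\tau)\,d\tau$. Thus $H_0(t)=(p/\theta)t^\theta$ below $t_*$. Below $t_0/2$ we have $H_1(t)=c't^{\theta-\delta}$, where $c'=t_0^\delta(p+\delta)/(\theta-\delta)\to p/\theta$. On $[t_0/2,t_*]$ this formula for $H_1$ has relative error at most
$$C\delta\{1+|\log(t/t_0)|\}\le C\kappa t^{\theta\rho}.$$
For small $\kappa$, both laws therefore satisfy $C_1$ with a constant $M$ that does not depend on $j$. Their exponents $\alpha$ differ by at least $\delta$.

*Step 2: a background with steep ramps.* Put $r=u^{(D-1)/d}$. Choose a rectangular coordinate patch $(y_1,\dots,y_{d-1})$ on the sphere in which $dy$ is a constant multiple of Lebesgue measure. In it, take a number of order $1/r$ of congruent, equally spaced slabs, with widths and gaps of order $r$ in the $y_1$ direction.

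Choose a smooth function $B\asymp1$ on the sphere, with $k$th derivatives $O(r^{-k})$, such that $B^{1/p}$ increases linearly in $y_1$ from $1$ to $32$ across each slab. Fix a smooth $\varphi\ge0$, supported away from the patch, with $\int\varphi\,dy=1$. Let
$$B_t=B^{\sigma(t)}\Big/\int B^{\sigma(t)}dy.$$
Here $\sigma$ is a fixed smooth function of $\log(t/t_0)$, equal to $1$ for $t\le4t_0$ and $0$ for $t\ge Ct_0$. It varies slowly enough that $|t\partial_t\log B_t|\le p/4$.

Put $U_z=V_0+\chi(t/t_{\min})(V_z-V_0)$. Define $\bar f_z$, below the level $t_*$, by declaring its level surface at height $t$ to be
$$v=U_z(t)\{B_t(y)+R_z(t)\varphi(y)\}.\tag{A.2}$$
Elsewhere let $\bar f_z=f_*$. The smooth functions $R_z$ are chosen in Step 5. They vanish above $4t_0$ and satisfy
$$\sup_t|(t\partial_t)^kR_z|=o(1),\qquad0\le k\le s.\tag{A.3}$$
Then $t\partial_t\log v\le-p/2$, so $\bar f_z$ is well defined. Its volume function is $U_z(1+R_z)$, and it equals $f_*$ above the level $Ct_0$. Below that level, the implicit function theorem gives
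$$|\nabla^k\bar f_z|\le C\bar f_z\,(r|x|)^{-k},\qquad1\le k\le s,\tag{A.4}$$
with $C$ independent of $j$.

Let $t_i=2^{-i}t_0$ for $0\le i\le i_*$, where $i_*=O(\log n)$ is the last index with $t_{i_*}\ge4t_{\min}$. When $j=1$, omit Steps 3 and 4 and set $E_0=E_1=0$ below.

*Step 3: cells.* Over the slabs, at levels in $[t_{\min},4t_0]$, both backgrounds equal
$$\bar f=\Big(v\int B\,dy\Big)^{-1/p}B(y)^{1/p},$$
whatever $R_z$ is. Over each slab consider the region where
$$t_i/8<\Big(v\int B\,dy\Big)^{-1/p}<t_i/4\qquad\text{and}\qquad t_i/4<\bar f<4t_i.$$
These regions are disjoint for different $i$. The coordinates $(\bar f/t_i,\,v^{1+1/p},\,y_2,\dots,y_{d-1})$ have constant Jacobian there. After affine rescaling of the last $d-1$ coordinates, they map the region onto $(1/4,4)\times(0,1)^{d-1}$, with volume element of order $rV_0(t_i)$.

Fix a nonzero smooth $\psi$, with $0\le\psi\le1$, supported in $(-1,1)^d$. For a large constant $A$, set
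$$h=h_i=\{A(1+i)\delta\}^{1/(js)},\qquad a=a_i=ch^s,\qquad\mu=\mu_i=(hr)^d,$$
where $c\le1$ and $c\|\partial_1\psi\|_\infty\le1/2$. Uniformly in $i$, $h$ is bounded by a negative power of $n$.

Cut $(0,1)^{d-1}$ into equal cubes of side of order $hr$. Over all slabs, this divides the regions of index $i$ into a number of order $h/\mu$ of *tubes*. This number tends to infinity because $d\ge2$. A *site* at level $\zeta\in[1/3,3]$ is the part of a tube where $|\bar f/t_i-\zeta|<h$. It has coordinates $w\in(-1,1)^d$ in which
$$\bar f=t_i(\zeta+hw_1),\qquad dx=\Lambda\,dw,\qquad\Lambda\asymp\mu V_0(t_i).$$
The constant $\Lambda$ is the same for all sites of index $i$. A *cell* is a union of $j$ disjoint sites at one level.

Let $\xi^0,\xi^1\in[-1,1]^j$ list the points at which the Chebyshev polynomial of degree $j$ equals $0$ and $1/2$, respectively. Both lists sum to zero. By Newton's identities, their power sums agree in orders below $j$ and differ in order $j$.

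To *load* a cell with $\xi^z$, assign the entries of $\xi^z$ to its sites in uniformly random order. On a site that receives the entry $\xi$, add $t_ia\xi\psi(w)$ to the density. This preserves the mass of the cell. The added function has $k$th derivatives $O\{t_ih^s(hr|x|)^{-k}\}$, so (A.4) persists, with a constant still independent of $j$.

*Step 4: placing the cells.* A site at level $\zeta$ with entry $\xi$ changes the volume function by $\Lambda K_\xi(t/t_i-\zeta)$, where
$$K_\xi(\tau)=\int\big[1\{hw_1+a\xi\psi(w)>\tau\}-1\{hw_1>\tau\}\big]dw.$$
The change caused by a whole cell therefore does not depend on the random order. The map $w_1\mapsto w_1+(a/h)\xi\psi(w)$ has derivative at least $1/2$ and is the identity near $\pm1$. Inverting it shows that $K_\xi$ is smooth and supported in $[-h,h]$, with
$$|K_\xi^{(k)}|\le C_k\,a\,h^{-1-k}.\tag{A.5}$$
For a smooth function $\lambda$ with primitive $\lambda^{(-1)}$,
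$$(K_\xi*\lambda)(\tau)=\int\big[\lambda^{(-1)}(\tau-hw_1)-\lambda^{(-1)}(\tau-hw_1-a\xi\psi(w))\big]dw.\tag{A.6}$$
In particular, $\|K_\xi*\lambda\|_{C^k}\le Ca\|\lambda\|_{C^k}$.

Put $K=\sum_{l=1}^j(K_{\xi^1_l}-K_{\xi^0_l})$. Expand (A.6) in $\xi$, with integral remainder of order $j$. The polynomial terms cancel, leaving
$$K*\lambda=a^j(\nu*\lambda)^{(j-1)}.$$
Here $\nu$ is a signed measure on $[-2h,2h]$ with total variation at most $C$. Its total mass is the nonzero constant
$$\nu_0=\frac{(-1)^{j+1}}{j!}\sum_{l=1}^j\{(\xi^1_l)^j-(\xi^0_l)^j\}\int\psi^j.$$

Let $G_i(t)=\{\chi(t/(2t_i))-\chi(t/t_i)\}G'(t)$. It is supported in $[t_i/2,2t_i]$, and
$$\sum_{i=0}^{i_*}G_i^{(j-1)}=V_1-V_0\qquad\text{for }t\ge t_{i_*}.$$
Set $q(\tau)=t_i^{1-j}G_i(t_i\tau)/(\Lambda a^j\nu_0)$. By (A.1), $\|q\|_{C^k}\le C_k/(A\mu)$, with $C_k$ independent of $A$.

The operator $\mathcal Dq=q-\nu*q/\nu_0$ satisfies $\|\mathcal Dq\|_{C^k}\le Ch\|q\|_{C^{k+1}}$ and enlarges supports by at most $2h$. Fix $k_0$ with $h^{k_0}\le1/n$, and put $\lambda=\sum_{k<k_0}\mathcal D^kq$. Then $\nu*\lambda/\nu_0=q-\mathcal D^{k_0}q$, and hence
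$$\Lambda(K*\lambda)(t/t_i)=G_i^{(j-1)}(t)+O\{V_0(t_i)/n\}.\tag{A.7}$$

By adding and subtracting a multiple of a fixed cutoff, write $\lambda=\lambda^+-\lambda^-$. Here $\lambda^\pm\ge0$ are smooth and supported in $[1/3,3]$, with $\|\lambda^\pm\|_{C^k}\le C_k/(A\mu)$. Place a *plus* cell at each level $\zeta$ where $\int_0^\zeta\lambda^+$ first reaches a positive integer. Place *minus* cells in the same way, using $\lambda^-$. An interval of length $4h$ contains at most $Ch/(A\mu)+2$ of these levels. The number of tubes is of order $h/\mu$, so for large $A$ the sites can be assigned greedily to tubes without overlap. We now fix $A$.

Under prior $z$, load the plus cells with $\xi^z$ and the minus cells with $\xi^{1-z}$, all independently. Let $E_z(t)$ be the resulting change in the volume function, summed over all $i$. It is smooth and nonrandom.

The distribution function of the counting measure of the plus levels differs from $\int_0^\zeta\lambda^+$ by at most one, and likewise for the minus levels. Integration by parts and (A.5) show that replacing the sums over cells by convolutions causes an error $O(\Lambda ah^{-1-k})$ in the $k$th derivative with respect to $t/t_i$. For $k\le s$ this is $O\{V_0(t_i)\mu/h\}=o\{V_0(t_i)\}$. By (A.6), the convolutions themselves contribute $O\{aV_0(t_i)\}$. Only a bounded number of indices $i$ affect any given $t$. Thus, uniformly,
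$$(t\partial_t)^kE_z=o(V_0),\qquad 0\le k\le s.\tag{A.8}$$
The same error bound with $k=0$, combined with (A.7), gives
$$|E_1-E_0-(V_1-V_0)|\le CV_0\,(\mu_i+1/n)\qquad\text{on }[t_i,4t_i].\tag{A.9}$$

*Step 5: membership in $\mathcal F$.* Define $R_z$ by
$$U_z(1+R_z)+E_z=V_z.$$
This is not circular, because $E_z$ does not depend on $R_z$. Condition (A.3) follows from (A.1) and (A.8). Every loaded function $f$ now has volume function exactly $V_z$. It is therefore a probability density and satisfies $C_1$.

Where $f\le Ct_0$, we have $H(f)/f\asymp|x|^d$ and $H(f)\le Cu$. Hence $\{H(f)^D/f\}^{1/d}\le Cr|x|$, and (A.4) gives $C_2$. Elsewhere $f=f_*$, which satisfies $C_2$ even with $D=1$. The required $M$ does not depend on $j$.

*Step 6: comparison of the priors.* Suppose that we observe a Poisson process of intensity $2nf$. With probability tending to one it supplies an independent sample of size $n$, so a lower bound in this experiment suffices. Under either prior, the restrictions of the process to the different cells and to their complement are independent. The squared Hellinger distance between the two mixtures is therefore at most the sum of the separate contributions.

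The complement contributes at most $2n\int(\bar f_1^{1/2}-\bar f_0^{1/2})^2$. By (A.2), at a point where $\bar f_0=t\ge t_{i_*}$,
$$|\log(\bar f_1/\bar f_0)|\le C|R_1(t)-R_0(t)|.$$
The remaining region has mass $O(n^{-2})$ under both backgrounds. If $j=1$, then (A.1) bounds the contribution by $Cnu\delta^2+o(1)=C\kappa^2+o(1)$, and there are no cells.

If $j\ge2$, then (A.9) bounds it by
$$Cnu\sum_i2^{-i\theta}\mu_i^2+o(1)\le Cnu\mu_0^2+o(1).$$
By (5), the assumption $\Gamma_j\ge\Gamma_1$ implies $D/\rho+d/(js)\ge\Gamma_j$. Hence
$$nu\mu_0\le Cn(u^\rho)^{D/\rho+d/(js)}\le C,$$
and the contribution of the complement tends to zero.

A cell of index $i$ has expected count $N_i\asymp nu2^{-i\theta}\mu_i\le C$. Take as reference law on the cell the Poisson process of intensity $2n\bar f$. At a configuration $x_1,\dots,x_k$, the likelihood ratio under prior $z$ is
$$Y_z=\mathbb E_z\prod_{l=1}^k\{1+e(x_l)\},\qquad e=f/\bar f-1,\qquad|e|\le Ca_i,$$
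where the expectation is over the random order. Expand the product. A term of degree less than $j$ is a symmetric polynomial of that degree in the entries of the list, so it has the same value under both priors. Consequently
$$|Y_1-Y_0|\le C2^ka_i^j\,1\{k\ge j\},\qquad Y_0\ge2^{-k}.$$
Since $k$ is Poisson with bounded mean $N_i$, the cell contributes at most
$$\mathbb E\frac{(Y_1-Y_0)^2}{Y_0}\le Ca_i^{2j}\,\mathbb E[8^k1\{k\ge j\}]\le Ca_i^{2j}N_i^j.$$
There are $O(1/\mu_i)$ cells of index $i$. All cells together therefore contribute at most
$$C(nu)^j\mu_0^{j-1}\delta^2\sum_i2^{-ij\theta}(1+i)^C\le C\kappa^2\{n(u^\rho)^{\Gamma_j}\}^j=C\kappa^2.$$

For small $\kappa$, the total variation distance between the mixtures is thus eventually below $1/4$. Their exponents are at least $\delta$ apart, and both tend to $\alpha_*$. An estimator with error less than $\delta/2$ identifies the prior. Hence every estimator based on $n$ observations has error at least $\delta/2$, with probability at least $3/8-o(1)$, for some density in the support of one of the priors. The theorem follows with $c_j=\kappa/2$. $\square$
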